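\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rmk*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Time Coupled Diffusion Maps Determine the Evolving Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A time coupled diffusion map summarizes a manifold with a time-dependent metric
$g(t)$, $0<t\le T$, by one embedding, built from the heat kernel between the
times $0$ and $T$. We show that the diffusion distance at the single time $T$
can determine the entire evolution, up to a change of clock, however large $T$
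is. We prove this for every piecewise analytic evolution of a compact surface
whose boundary is never totally geodesic, and for generic piecewise analytic
evolutions of manifolds with boundary in all higher dimensions. For finite
sequences of generic smooth metrics we prove it on every compact connected
manifold of dimension at least two, with or without boundary. In particular,
products of generic heat kernels factor uniquely. The proofs relate the range of
the heat propagator to the reflection of geodesics.
\end{abstract}

\maketitle

\section{Introduction}

Many data sets follow a fixed collection of objects whose mutual geometry
changes, such as tracers in a fluid or markers on a deforming surface. Marshall
and Hirn \cite{MH} model such data by a manifold $\M$ with a time-dependent
metric $g(t)$, and summarize it by a single embedding, the time coupled
diffusion map. The embedding is built from a product
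$\mathbf P_m\cdots\mathbf P_1$ of diffusion operators \cite{CL}, one for each
measurement time. The continuous counterpart of this product is the ordered
exponential
\begin{equation}\label{eq:U}
U_g=\T e^{\int_0^T\Delta_{g(t)}\,dt},
\end{equation}
which solves the heat equation $\partial_tu=\Delta_{g(t)}u$ from time $0$ to
time $T$.

Marshall and Hirn conjecture that their map collects geometric information from
the whole interval $[0,T]$. They point out that no theorem connects the heat
kernel with the evolving geometry over long times, and they leave open the
problem of identifying what the map encodes. One might expect it to encode
little. Diffusion damps the effect of early events, and when the Laplacians
commute only their average survives in \eqref{eq:U}. This leads to the question:
how much of the evolution can be recovered from one time coupled diffusion map?

In this paper, we show that in wide classes of evolutions all of it can be
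recovered, apart from the speed of the clock. For instance, if a bounded planar
domain is deformed in a piecewise analytic way, then its final diffusion
distance determines every intermediate metric up to scale, and the order in
which they occurred. No genericity is needed for this, and the same holds for
curved surfaces with non-geodesic boundary. We also treat generic evolutions
with boundary in every dimension, and generic finite sequences of smooth metrics
on manifolds which may be closed. In each case the geometric hypothesis is placed
on only one of the two evolutions being compared.

The argument uses only the range of $U_g$, which the diffusion distance
determines. Functions in this range satisfy infinitely many compatibility
conditions at the boundary. If two evolutions share these conditions, their first
difference is a tensor which varies smoothly along billiard trajectories, even
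at the reflections. We show that such tensors are trivial. Thus the two
evolutions agree near the final time, and their common part can be removed. On a
closed manifold, weak singularities of the metric take the place of the boundary.

\subsection{Related works}

The heat kernel embedding of a static manifold was introduced by B\'erard,
Besson, and Gallot \cite{BBG}. Arendt, Biegert, and ter Elst \cite{ABE} show that
the heat semigroup determines a static manifold, and Hall \cite{Hall} surveys
descriptions of its range on symmetric spaces. For a time-dependent metric,
Abdallah \cite{Abd} obtains an embedding theorem on short time scales.

In \cite{Fro} Froyland introduces the dynamic Laplacian, a time average of
Laplacians, and in \cite{BK} Banisch and Koltai approximate it from data.
Karrasch and Schilling \cite{KS} show that it governs the propagator in the
limit of small diffusivity. An average does not see the order of events. Our
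results concern the exact propagator at fixed diffusivity. Products of two
diffusion operators are the basis of the alternating diffusion of Lederman and
Talmon \cite{LT}.

The closest inverse problem is the initial-to-final problem, posed by Caro and
Ruiz \cite{CR} for the Schr\"odinger equation. In \cite{AAC} Alberola, Aroua, and
Caro prove that the propagator of $\partial_t-\Delta-V(t,x)$ on $\R^d$
determines a super-exponentially decaying potential $V$. There the metric is
known and Euclidean, and the proof uses solutions which grow at spatial infinity.
Here the manifold is compact, the unknown is the principal part of the operator,
and only the range of the propagator is used. Our conclusion resembles the
theorems of Chen \cite{Chen} and of Hambly and Lyons \cite{HL}, in which a path is
recovered from its ordered exponential in a tensor algebra.

Several of our tools have earlier sources. Recovering a Taylor series, continuing
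it analytically, and removing a layer is the strategy of Kohn and Vogelius
\cite{KV} for the Calder\'on problem; see also Lee and Uhlmann \cite{LU}. The
series $I$ of Section \ref{sec:rays} is a form of the interpolating Hamiltonian of
Melrose \cite{Mel} and Marvizi and Melrose \cite{MM}. Counting jets to exclude
polynomial invariants of a generic metric is an idea of Kruglikov and Matveev
\cite{KM}.

\subsection{Organization}

Section \ref{sec:main} states the results and reduces them to a problem at the
final time. Section \ref{sec:billiards} connects this problem with billiards, and
Section \ref{sec:rays} solves it for manifolds with boundary. Section
\ref{sec:products} treats products of heat kernels. Examples appear in Section
\ref{sec:examples} and open questions in Section \ref{sec:conclusion}. An
appendix contains two facts about the range of the propagator.

\section{Inverting the time coupled diffusion distance}\label{sec:main}

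\subsection{Notation}

Throughout, $\M$ is a compact connected smooth manifold of dimension $d\ge2$,
possibly with boundary. An \emph{evolution} is a family of metrics $g(t)$,
$0<t\le T$, together with a partition $0=t_0<\dots<t_m=T$ such that the
restriction of $g$ to each $(t_{i-1},t_i]$ extends smoothly to
$[t_{i-1},t_i]\times\M$. Jumps at the times $t_i$ are allowed. The evolution is
\emph{piecewise analytic} if $\M$, its boundary, and these extensions are real
analytic. It is a \emph{sequence of snapshots} if the extensions do not depend on
$t$.

Let $U_g(t,s)$ be the solution operator on $L^2(\M)$ of
$\partial_tu=\Delta_{g(t)}u$, with the Neumann condition of $g(t)$ on
$\partial\M$. Put $U_g=U_g(T,0)$, and let $Z(p,w)$ be its kernel with respect to
the initial volume measure $dV_0$. The time coupled diffusion distance of
\cite[Section 5]{MH} is given by
\[
D_g(p,p')^2=\int_\M\big(Z(p,w)-Z(p',w)\big)^2\,dV_0(w).
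\]
It is the $\ell^2$ distance between the images of $p$ and $p'$ under the time
coupled diffusion map $p\mapsto(\sigma_k\psi_k(p))_k$, where $\sigma_k$ and
$\psi_k$ are the singular values and left singular functions of $U_g$.

There is one unavoidable ambiguity. Since $\Delta_{g/\lambda}=\lambda\Delta_g$, a
change of clock $\tilde g(s)=g(\phi(s))/\phi'(s)$ preserves $U_g$ and multiplies
$D_g$ by a constant. Exactly one such change, given by
$ds=\Vol(g(t))^{-2/d}dt$, makes the volume equal to one at all times. We call the
result the \emph{normalization} of $g$. Normalization preserves both classes of
evolutions. We say that $D_g$ \emph{determines} $g$ within a class if every
$\tilde g$ in the class for which $D_{\tilde g}$ is a positive multiple of $D_g$
has the same normalization as $g$. The length and partition of $\tilde g$ are
arbitrary.

For a single metric, $a$ denotes the squared norm on $T^*\M$. Near the boundary
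we use normal coordinates $(x,y)$, where $x\ge0$ is the distance to the boundary,
with dual variables $(\xi,\eta)$. Then
\begin{equation}\label{eq:a}
a=\xi^2+h(x,y,\eta),\qquad h\sim\sum_{N\ge0}x^Nh_N(y,\eta).
\end{equation}
The $h_N$ are quadratic forms in $\eta$, and $h_1$ is twice the second
fundamental form.

\subsection{Main results}

\begin{thm}\label{thm:surface}
Let $g$ be a piecewise analytic evolution of a surface with nonempty boundary.
Suppose that there is no time $t\in(0,T]$ at which $\partial\M$ is totally
geodesic. Then $D_g$ determines $g$ among all piecewise analytic evolutions.
\end{thm}

\begin{thm}\label{thm:higher}
For each $d\ge3$ there is a nonzero polynomial $Q_d$ in finitely many Taylor
coefficients of $h$ at a boundary point, with the following property. Let $g$ be
a piecewise analytic evolution such that, for each $t\in(0,T]$, either
\begin{enumerate}
\item[(a)] $Q_d\ne0$ for $g(t)$ at some point of some boundary chart, or
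\item[(b)] $(\M,g(t))$ is isometric to a compact domain in $\R^d$ whose billiard
flow has no first integral quadratic in the momenta, other than the multiples of
$a$.
\end{enumerate}
Then $D_g$ determines $g$ among all piecewise analytic evolutions. If
$\partial\M\neq\emptyset$, then {\rm(a)} holds at all times for a $C^\infty$ open
and dense subset of the piecewise analytic evolutions with a given partition.
\end{thm}

\begin{thm}\label{thm:snap}
Let $\M$ be closed or have boundary. There is a residual set $\mathcal G$ in the
space of smooth metrics on $\M$ such that, if $g$ is a sequence of snapshots
taken from $\mathcal G$, then $D_g$ determines $g$ among all sequences of smooth
snapshots.
\end{thm}

\begin{rmk*} We comment on the scope of these statements.
\begin{enumerate}
\item Theorem \ref{thm:surface} covers every piecewise analytic motion of a
compact planar domain. Its hypothesis on the boundary cannot be dropped, nor can
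the genericity in Theorem \ref{thm:snap}; see Section \ref{sec:examples}.
\item The proofs use only $\Ran U_g=\Ran U_{\tilde g}$. Hence Theorem
\ref{thm:snap} contains a unique factorization property. Suppose that
\[
e^{\Delta_{g_m}}\cdots e^{\Delta_{g_1}}
=e^{\Delta_{\tilde g_l}}\cdots e^{\Delta_{\tilde g_1}},
\]
where $g_i\in\mathcal G$, the $\tilde g_j$ are arbitrary smooth metrics, and no
two consecutive metrics on either side are constant multiples of each other. Then
$l=m$ and $\tilde g_i=g_i$ for all $i$.
\end{enumerate}
\end{rmk*}

\subsection{Reduction to the final time}

\begin{lem}\label{lem:range}
If $D_g=\lambda D_{\tilde g}$ with $\lambda>0$, then
$\Ran U_g=\Ran U_{\tilde g}$.
\end{lem}

\begin{proof}
Write $Z_p=Z(p,\cdot)$ and fix $p_0$. By polarization, the assignment
$Z_p-Z_{p_0}\mapsto\lambda(\tilde Z_p-\tilde Z_{p_0})$ extends to an isometry
between the closed linear spans. Since
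$U_gf(p)-U_gf(p_0)=\langle Z_p-Z_{p_0},f\rangle$, the two ranges agree modulo
constants. Both contain the constants.
\end{proof}

\begin{lem}\label{lem:strip}
Let $g\ne\tilde g$ be normalized evolutions with $\Ran U_g=\Ran U_{\tilde g}$.
Then there are $t_*,\tilde t_*>0$ such that
$\Ran U_g(t_*,0)=\Ran U_{\tilde g}(\tilde t_*,0)$, but $g(t_*-r)$ and
$\tilde g(\tilde t_*-r)$ do not agree on any interval $0\le r<\delta$.
\end{lem}

\begin{proof}
Let $\sigma\ge0$ be maximal such that $g(T-r)=\tilde g(\tilde T-r)$ for
$0\le r<\sigma$. Put $t_*=T-\sigma$ and $\tilde t_*=\tilde T-\sigma$. The operator
$U_g(T,t_*)$ is a common left factor of $U_g$ and $U_{\tilde g}$, and it is
injective by Lemma \ref{lem:backward}. So the remaining factors have the same
range. If one of $t_*,\tilde t_*$ were zero, this range would be $L^2(\M)$. Heat
flow for a positive time is smoothing, so both would be zero, and $g=\tilde g$.
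\end{proof}

\section{The Neumann condition and billiards}\label{sec:billiards}

By a \emph{symbol} we mean a smooth function on $T^*\M$ which is a homogeneous
polynomial on each fiber. Given a metric, let $X$ be the Hamiltonian vector field
of $a$. In the coordinates \eqref{eq:a},
\[
X=2\xi\partial_x-h_x\partial_\xi+\{h,\cdot\},\qquad
\{h,f\}=h_\eta\cdot f_y-h_y\cdot f_\eta .
\]
We call a symbol $c$ \emph{seamless} if, for every $k\ge0$, the restriction of
$X^kc$ to $x=0$ is even in $\xi$. Equivalently, $c$ is a smooth function of time
along billiard trajectories, across every transversal reflection. The multiples
of $a$ are seamless, and $Xc$ is seamless whenever $c$ is.

A quadratic symbol can be written uniquely as
\begin{equation}\label{eq:c}
c=\mu a+\xi\ell+q,
\end{equation}
where $\mu,\ell,q$ are functions of $(x,y,\eta)$ of degrees $0,1,2$ in $\eta$. If
$c$ is even on $x=0$, then $\ell=0$ there, and the odd part of $Xc$ is
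$2\xi(\mu_xa+q_x)$. So a seamless $c$ satisfies
\begin{equation}\label{eq:low}
\ell=\mu_x=q_x=0,\qquad Xc=a\{h_0,\mu\}+\{h_0,q\}+2\xi^2\ell_x
\qquad\text{on }x=0.
\end{equation}

\begin{prop}\label{prop:seamless}
Let $g,\tilde g$ be evolutions with $\Ran U_g=\Ran U_{\tilde g}$, and shift time
so that both end at $t=0$. Suppose that, for some $n\ge0$,
\[
\tilde a_t-a_t=t^nc+\bigo(t^{n+1}).
\]
Then:
\begin{enumerate}
\item[(i)] $c$ is seamless for $g(0)$;
\item[(ii)] if $d=2$, then $qh_1=0$ on $x=0$, in the notation \eqref{eq:a},
\eqref{eq:c} for $g(0)$.
\end{enumerate}
\end{prop}

The proof occupies the rest of this section. Fix $p\in\partial\M$ and normal
coordinates for $g(0)$ centered at $p$. Write $\Delta_t=\Delta_{g(t)}$ and
$\nu_tu=g(t)^{-1}(dx,du)$, so that the Neumann condition reads $\nu_tu=0$ on
$x=0$. All coefficients are replaced by their Taylor series at $(p,0)$.

Every formal power series $f(x,y)$ is the value at $t=0$ of a unique formal
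solution $u(x,y,t)$ of $\partial_tu=\Delta_tu$. Each coefficient of
$\nu_tu|_{x=0}$ is a finite linear combination of coefficients of $f$. Let
$\mathcal C_g$ be the span of these linear functionals, and call $f$
\emph{admissible} for $g$ if they all vanish on $f$. By Lemma \ref{lem:jets}, the
range of $U_g$ determines $\mathcal C_g$. Thus
$\mathcal C_g=\mathcal C_{\tilde g}$. The two evolutions therefore have the same
admissible series, even with coefficients in an extension field of $\R$.

Formal solutions can also be constructed from arbitrary Cauchy data on $x=0$. So
admissible series have arbitrary tangential gradient at $p$, and
$\tilde\nu_0$ is a multiple of $\nu_0=\partial_x$ at $p$. This holds at every
boundary point.

We test admissibility on the sum of an incident and a reflected wave. Put
$t=\eps\tau$ and let $S\in\R[[x,y,\tau,\eps]]$ have no constant term. Then
$e^{S/\eps}$ is a power series in $(x,y,t)$ over the field $\R((\eps))$ of formal
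Laurent series. It solves the heat equation if and only if
\begin{equation}\label{eq:HJ}
\partial_\tau S=a_{\eps\tau}(dS)+\eps\Delta_{\eps\tau}S,
\end{equation}
where $d$ is the differential in $(x,y)$. This equation has a unique solution with
given value at $\tau=0$. Fix $(\xi_0,\eta_0)$ with $\xi_0\neq0$. A \emph{reflected
pair} for $g$ is a pair of solutions $S_\pm$ of \eqref{eq:HJ} with
$dS_\pm(0)=(\pm\xi_0,\eta_0)$ and
\begin{equation}\label{eq:BC}
S_+-S_-=\eps\log\Big(-\frac{\nu_{\eps\tau}S_-}{\nu_{\eps\tau}S_+}\Big)
\qquad\text{on }x=0.
\end{equation}
The argument of the logarithm has constant term one. Reflected pairs for
$\tilde g$ are defined in the same way.

\begin{lem}\label{lem:pairs}
The following statements hold, and also hold with $g$ and $\tilde g$ exchanged.
\begin{enumerate}
\item Each solution $S_+$ of \eqref{eq:HJ} with $dS_+(0)=(\xi_0,\eta_0)$ belongs
to a unique reflected pair for $g$.
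\item If $S_\pm$ is a reflected pair for $g$, then the solutions $\tilde S_\pm$
of the equation for $\tilde g$ with the same values at $\tau=0$ form a reflected
pair for $\tilde g$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Expand in powers of $\eps$. The leading term $\Phi_-$ of $S_-$ must solve
$\partial_\tau\Phi_-=a_0(d\Phi_-)$ with prescribed values on $x=0$. At the origin,
$-\xi_0$ is a simple root of this equation for $\partial_x\Phi_-$, so there is a
unique formal solution with that root. Each further term solves a linear transport
equation transversal to $x=0$, and \eqref{eq:BC} gives its boundary value in terms
of $S_+$ and earlier terms. The same applies to $\tilde g$, because $\tilde a_0$
is even in $\xi$ on the boundary.

(2) The sum $e^{S_+/\eps}+e^{S_-/\eps}$ satisfies the Neumann condition if and
only if $e^{(S_+-S_-)/\eps}=-\nu S_-/\nu S_+$ on $x=0$. This is equivalent to
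\eqref{eq:BC}. Indeed, if $e^{S/\eps}=1$, then differentiation shows that $S$
depends on $\eps$ alone, and the exponential is injective on $\R[[\eps]]$. So
\eqref{eq:BC} says exactly that the value of the sum at $\tau=0$ is admissible,
and this property is the same for $g$ and $\tilde g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:seamless}]
(i) Write $a=a_0$ and $E=a(p,\xi_0,\eta_0)$. Let $\phi_\pm(x,y)$ solve
$a(d\phi_\pm)=E$, with $\phi_\pm=\eta_0\cdot y$ on $x=0$ and
$\partial_x\phi_\pm(0)=\pm\xi_0$. The graph of $d\phi_\pm$ is invariant under $X$.
Hence the vector field $Y_\pm=2\nabla\phi_\pm$ satisfies
\[
Y_\pm^k\big[f(d\phi_\pm)\big]=(X^kf)(d\phi_\pm)
\]
for every symbol $f$. Let $S_\pm$ be the reflected pair for $g$ with
$S_+|_{\tau=0}=\phi_+$. Its leading terms are $\phi_\pm+E\tau$. Let $\tilde S_\pm$
be the corresponding pair for $\tilde g$.

First let $n\ge1$. Comparing the two versions of \eqref{eq:HJ} gives
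$\tilde S_\pm=S_\pm+\eps^nw_\pm+\bigo(\eps^{n+1})$, where
$\partial_\tau w_\pm=Y_\pm w_\pm+\tau^nc(d\phi_\pm)$ and $w_\pm|_{\tau=0}=0$. Thus
\[
w_\pm=\sum_{k\ge0}\frac{n!\,\tau^{n+k+1}}{(n+k+1)!}\,(X^kc)(d\phi_\pm).
\]
The right sides of \eqref{eq:BC} for the two pairs differ by $\bigo(\eps^{n+1})$,
so $w_+=w_-$ on $x=0$. At $y=0$ this says that
$X^kc(p,\xi_0,\eta_0)=X^kc(p,-\xi_0,\eta_0)$ for all $k$.

Now let $n=0$, and put $b=\tilde a_0=a+c$. The leading terms $\tilde\Phi_\pm$ of
$\tilde S_\pm$ solve $\partial_\tau\tilde\Phi_\pm=b(d\tilde\Phi_\pm)$ and agree on
$x=0$. Let $\tilde S'_\pm$ be the reflected pair for $\tilde g$ with
$\tilde S_+'|_{\tau=0}=\phi_++\eps b(d\phi_+)$. Then
$\tilde S'_\pm=\tilde S_\pm+\eps\tilde w_\pm+\bigo(\eps^2)$, where $\tilde w_\pm$
solve the linearizations of the equations for $\tilde\Phi_\pm$, agree on $x=0$,
and satisfy $\tilde w_+|_{\tau=0}=b(d\phi_+)$. The series
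$\partial_\tau\tilde\Phi_\pm$ have the same properties, so by uniqueness
$\tilde w_\pm=\partial_\tau\tilde\Phi_\pm$. In particular
$\tilde w_-|_{\tau=0}=b(d\phi_-)$. Transfer $\tilde S'_\pm$ back to $g$ by Lemma
\ref{lem:pairs}. We obtain a reflected pair for $g$ of the form
\[
S_\pm+\eps\sum_{k\ge0}\frac{\tau^k}{k!}(X^kb)(d\phi_\pm)+\bigo(\eps^2).
\]
Comparing \eqref{eq:BC} for this pair and for $S_\pm$ shows, as before, that every
$X^kb$ is even at $p$. So $b$ is seamless, and hence so is $c$.

(ii) Let $u$ be the formal solution for $g$ with $u=2t$ and $u_x=0$ on $x=0$. Its
spatial differential vanishes on $x=0$, so it satisfies the Neumann condition of
every metric. The series $f=u|_{t=0}$ is admissible, and the heat equation gives
\[
f=x^2+\bigo(x^3),\qquad \partial_x\Delta_0f=0\ \text{ on }x=0.
\]
Write $\tilde\Delta_t-\Delta_t=t^nC+\bigo(t^{n+1})$. The solution for $\tilde g$
with value $f$ at $t=0$ is $u+\frac{t^{n+1}}{n+1}Cf+\bigo(t^{n+2})$. It satisfies
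the Neumann condition of $\tilde g$, so $\partial_xCf=0$ on $x=0$.

Let $K$ be the symmetric endomorphism which represents $c$ with respect to $g(0)$.
Then
\[
Cf=\dv(K\nabla f)+\tilde g(0)^{-1}(d\psi,df),
\]
where $\psi=-\frac12\log\det(1+K)$ if $n=0$, and $\psi=-\frac12\tr K$ if $n\ge1$.
By \eqref{eq:low}, the first term equals $\mu\Delta_0f+\bigo(x^2)$, and its normal
derivative vanishes. The second equals $2x\,\tilde a_0(dx)\psi_x+\bigo(x^2)$.
Hence $\psi_x=0$ on $x=0$. When $d=2$,
\[
\tr K=2\mu+q/h,\qquad \det(1+K)=(1+\mu)(1+\mu+q/h)+\bigo(x^2).
\]
By \eqref{eq:low} again, on $x=0$ the derivative $\psi_x$ is in both cases a
nonzero multiple of $\partial_x(q/h)=-qh_1/h_0^2$.
\end{proof}

\section{Rigidity of seamless symbols}\label{sec:rays}

In this section the metric is fixed and analytic, and all symbols are analytic.
If $f$ is seamless, its restriction $\bar f$ to $x=0$ is even in $\xi$. We regard
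$\bar f$ as a polynomial in $\eta$ and $a=\xi^2+h_0$, with coefficients depending
on $y$.

\subsection{Rays close to the boundary}

In the next lemma, partial derivatives are taken in the variables $(y,\eta,a)$.
In particular $\partial_a=(2\xi)^{-1}\partial_\xi$.

\begin{lem}\label{lem:I}
On the set where $h_1(y,\eta)\ne0$ there is a formal series
$I=\sum_{j\ge3}J_j(y,\eta)\xi^j$, homogeneous of degree one in $(\xi,\eta)$, such
that every seamless symbol $f$ satisfies
\begin{equation}\label{eq:I}
I_a\,\overline{Xf}+I_\eta\cdot\bar f_y-I_y\cdot\bar f_\eta=0.
\end{equation}
Moreover $J_3=-4/(3h_1)$, and for $N\ge2$,
\begin{equation}\label{eq:JN}
J_{2N+1}=\gamma_N\,h_N\,h_1^{-N-1}+R_N,
\end{equation}
where $\gamma_N\ne0$ is a constant and $R_N$ is a universal polynomial in $1/h_1$
and the derivatives of $h_0,\dots,h_{N-1}$.
\end{lem}

\begin{proof}
Extend the metric analytically across the boundary. Along the trajectory of $X$
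starting at $(0,y,\xi,\eta)$ we have $x(s)=2\xi s-h_1s^2+\bigo(s^3)$. So $x(s)/s$
vanishes at a time $\theta=2\xi/h_1+\bigo(\xi^2)$, which is analytic near
$\xi=0$. Define the billiard map, with the time $s$ as an extra variable, by
\[
\beta(s,y,\eta,\xi)=\big(s+\theta,\ y(\theta),\ \eta(\theta),\ -\xi(\theta)\big).
\]
It preserves $a$ and the Poincar\'e--Cartan form
$\omega=d\eta\wedge dy-da\wedge ds$. It commutes with the dilations
$(s/\lambda,y,\lambda\eta,\lambda\xi)$. Hence it preserves the contraction of
$\omega$ with their generator,
\[
\alpha=\eta\cdot dy-2a\,ds-s\,da,\qquad d\alpha=\omega.
\]

The map $\beta$ moves $(s,y,\eta)$ by $\bigo(\xi)$ and $\xi$ by $\bigo(\xi^2)$. So
$\beta^*-1$ raises the order of vanishing in $\xi$, and each coefficient of
$(\beta^k)^*f$ is a polynomial in $k$. Differentiating at $k=0$ defines a formal
vector field
\[
V=\log\beta^*=(\beta^*-1)-\tfrac12(\beta^*-1)^2+\cdots,
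\]
whose Lie derivative annihilates every function or form fixed by $\beta$. In
particular $Va=0$. Put $I=\alpha(V)$. This series is independent of $s$,
homogeneous of degree one, and zero at $\xi=0$. Cartan's formula gives
$dI=-\iota_V\omega$, that is,
\[
I_y=-V\eta,\qquad I_\eta=Vy,\qquad I_a=-Vs.
\]
If $f$ is seamless, then $F(s,y,\eta,\xi)=f\big(e^{-sX}(0,y,\xi,\eta)\big)$ is even
in $\xi$, and therefore fixed by $\beta$. The identity $VF=0$ at $s=0$ is
\eqref{eq:I}.

The coefficients of $I$ are found from $\partial_\xi I=-2\xi\,Vs$ and
$Vs=\theta-\frac12(\beta^*-1)\theta+\cdots$. This gives $J_3$. To find the
dependence on $h_N$, let $\eps$ be the initial value of $\xi$, and rescale
$(x,\xi,s)=(\eps^2x',\eps\xi',\eps s')$. The equations of motion become
\[
\dot x'=2\xi',\qquad
\dot\xi'=-\sum_{j\ge1}j\eps^{2j-2}x'^{\,j-1}h_j,\qquad
(\dot y,\dot\eta)=\sum_{j\ge0}\eps^{2j+1}x'^{\,j}(\partial_\eta h_j,-\partial_yh_j).
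\]
Expanding in $\eps$ shows that the Taylor coefficients of $\beta$ are universal
polynomials in $1/h_1$ and the derivatives of the $h_j$. For $N\ge2$, the form
$h_N$ first enters the rescaled trajectory at order $\eps^{2N-2}$. At this order it
acts as in the one-dimensional problem with $(y,\eta)$ frozen and potential
$v=h_1x+h_Nx^N$. In that problem the return momentum is exactly $-\xi$. Taking
$h_1,\xi>0$, as we may when computing a universal polynomial, the return time is
\[
\int_0^{\xi^2}\frac{dx}{dv}\,\frac{dv}{\sqrt{\xi^2-v}},\qquad
x=\frac v{h_1}-\frac{h_Nv^N}{h_1^{N+1}}+\cdots.
\]
So $h_N$ first enters $\theta$ through a nonzero multiple of
$h_Nh_1^{-N-1}\xi^{2N-1}$. It enters $y(\theta)$ and $\eta(\theta)$ no earlier than
order $\xi^{2N-1}$, and $\xi(\theta)$ no earlier than order $\xi^{2N}$. Hence it
enters $(\beta^*-1)^j\theta$, for $j\ge1$, no earlier than order $\xi^{2N}$. This
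proves \eqref{eq:JN}.
\end{proof}

We record two consequences. First,
\begin{equation}\label{eq:unique}
\parbox{.85\textwidth}{if $h_1\not\equiv0$ on a connected open subset of the
boundary, then a seamless symbol $f$ with $\bar f=0$ over this subset vanishes
identically.}
\end{equation}
Indeed, $I_a=-2\xi/h_1+\cdots$ is nonzero, so \eqref{eq:I} gives
$\overline{X^kf}=0$ for all $k$. Thus $f$ vanishes along an open set of
trajectories, and everywhere by analyticity.

Second, let $c$ be a seamless quadratic symbol. From now on $\mu$, $q$, and
$\ell_x$ denote their boundary values. Write $J(y,\eta,\xi)$ for $I$ as a function
of $(y,\eta,\xi)$. Then $I_a=J_\xi/2\xi$, $I_y=J_y-I_a\partial_yh_0$, and
$I_\eta=J_\eta-I_a\partial_\eta h_0$. Substituting \eqref{eq:low} into
\eqref{eq:I} gives
\begin{equation}\label{eq:W}
\ell_x\,\xi J_\xi+(a\mu_y+q_y)\cdot J_\eta=q_\eta\cdot J_y.
\end{equation}
If $q$ vanishes on an open set, the coefficient of $\xi^3$ shows that on this set
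\begin{equation}\label{eq:lead}
3\ell_xh_1=h_0\,\mu_y\cdot\partial_\eta h_1.
\end{equation}

\subsection{Surfaces}

\begin{lem}\label{lem:surface}
Let $d=2$, and consider a boundary circle whose geodesic curvature $\kappa$ is not
identically zero. If $c$ is a seamless quadratic symbol with $q=0$ on this circle,
then $c$ is a constant multiple of $a$.
\end{lem}

\begin{proof}
Let $y$ be arclength, so that $h_0=\eta^2$, $h_1=2\kappa\eta^2$, and
$\bar c=\mu(y)a$. By \eqref{eq:unique} it suffices to show that $\mu$ is constant.
Suppose not, and work on an arc where $\kappa\mu'\ne0$. Equations \eqref{eq:lead}
and \eqref{eq:low} give $\ell_x=\frac23\mu'\eta$ and
\[
\overline{Xc}=\mu'v,\qquad v=\tfrac13(10a\eta-4\eta^3).
\]
Now \eqref{eq:I} with $f=c$, and Euler's identity $I=2aI_a+\eta I_\eta$, yield
\[
aI_\eta=-vI_a,\qquad aI=(2a^2-\eta v)I_a.
\]
In particular $I_a/I$ does not depend on $y$. Therefore $I_y/I$ does not depend on
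$\xi$, and the value of $J_3$ shows that $I_y/I=-\kappa'/\kappa$. We can now apply
\eqref{eq:I} with $f=Xc$:
\[
a\,\overline{X^2c}=\mu''v^2-\frac{\kappa'}{\kappa}\,\mu'\,(2a^2-\eta v)\,v_\eta.
\]
Both sides are polynomials in $(\eta,a)$, so we may put $a=0$. The result is
\[
0=\frac{16}9\,\eta^6\Big(\mu''+3\frac{\kappa'}\kappa\mu'\Big).
\]
Thus $\kappa^3\mu'$ is a nonzero constant on the arc, and by analyticity on the
whole circle. This is impossible at a maximum of $\mu$.
\end{proof}

\subsection{Higher dimensions}

\begin{lem}\label{lem:generic}
For $d\ge3$ there is a nonzero polynomial $Q_d$ in finitely many Taylor
coefficients of $h$ such that, if $Q_d\ne0$ at a boundary point, then every
seamless quadratic symbol is a constant multiple of $a$.
\end{lem}

\begin{proof}
Take the coefficient of $\xi^{2N+1}$ in \eqref{eq:W} and use \eqref{eq:JN}. For each
$N\ge2$ we get
\begin{equation}\label{eq:PN}
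q_\eta\cdot\partial_yh_N=P_N,
\end{equation}
where $P_N$ is a universal polynomial in $1/h_1$, $h_N$, $\partial_\eta h_N$, and
the derivatives of $h_0,\dots,h_{N-1},q,\mu,\ell_x$. The triple $(q,\mu,\ell_x)$
consists of $r=d(d+1)/2$ functions of $y$. We will use the $r+1$ equations
\eqref{eq:PN} with $2\le N\le r+2$. Let $s\ge1$ bound the order of the
$y$-derivatives in them, and let $L\ge s$.

Fix a finite set of covectors $\eta$ on which no nonzero cubic form vanishes
identically. Suppose that the forms $h_1$ and $q$ are nonzero at $y_0$. Then
$h_1\,\partial_{\eta_i}q\ne0$ at $(y_0,\eta)$ for some $i$ and some $\eta$ in this
set. Solve \eqref{eq:PN} for $\partial_{y_i}h_N(y,\eta)$, and apply
$\partial_y^\alpha$ with $|\alpha|\le L-s$. This expresses each number
$\partial_y^\alpha\partial_{y_i}h_N(y_0,\eta)$ as a rational function of other
linear coordinates of the $L$-jet of $(h_0,\dots,h_{r+2},q,\mu,\ell_x)$ at $y_0$. The
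equations are triangular when ordered by $N$, then by $|\alpha|$, then by
$\alpha_i$. So this jet lies in one of finitely many fixed graphs of rational maps,
each of codimension
\[
(r+1)\binom{L-s+d-1}{d-1}.
\]
For large $L$ this exceeds $r\binom{L+d-1}{d-1}$, the dimension of the space of
$L$-jets of $(q,\mu,\ell_x)$. The projections of the graphs to the space of $L$-jets
of $(h_0,\dots,h_{r+2})$ therefore have positive codimension, and some nonzero
polynomial vanishes on all of them. Let $Q_d$ be the product of this polynomial,
$\det h_1$, and a $2\times2$ minor of the two coefficient vectors of $h_0$ and $h_1$.

If $Q_d\ne0$ at a point, then $Q_d\ne0$ nearby, and so $q$ vanishes nearby. Thus
\eqref{eq:lead} holds. The form $h_0$ is positive definite in at least two
variables, hence irreducible over $\R$, and it does not divide $h_1$. So it divides
the linear form $\ell_x$, which must vanish. Since $h_1$ is nondegenerate,
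$\mu_y=0$. Now apply \eqref{eq:unique} to $c-\mu a$.
\end{proof}

Flat metrics need not satisfy $Q_d\ne0$. For them we use long trajectories.

\begin{lem}\label{lem:flat}
On a compact domain $\Omega\subset\R^d$ with analytic boundary, every seamless
quadratic symbol $c$ is a first integral of the billiard flow.
\end{lem}

\begin{proof}
The unit speed billiard flow $\Phi_s$ on $\Omega\times S^{d-1}$ preserves volume,
and almost every trajectory has only transversal reflections, finitely many in
finite time \cite[Chapter 6]{CFS}. Put $G(s,z,\vartheta)=c(\Phi_s(z,\vartheta))$.
Since $c$ is seamless and analytic, $\partial_s^kG=2^{-k}(X^kc)\circ\Phi_s$ is
bounded by $C^{k+1}k!$. So $G$ is an analytic function of $s\in\R$ with values in
$L^\infty$.

Put $F(z,v)=|v|^2G(|v|,z,v/|v|)$. When $|v|$ is less than the distance from $z$ to
the boundary, $F(z,v)=c(z+v,v)$. Hence, for every $e\in\R^d$,
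\begin{equation}\label{eq:third}
(e\cdot\partial_z-e\cdot\partial_v)^3F=0
\end{equation}
there. Pairing with test functions of $(z,\vartheta)$ and using analyticity in
$s=|v|$ extends \eqref{eq:third}, in the sense of distributions, to all interior $z$
and all $v\ne0$. So $F$ is a quadratic polynomial on segments with direction
$(e,-e)$, and its derivative in this direction is $\bigo(|v|^2)$ for large $|v|$,
locally uniformly in $z$. Since $\partial_sG$ is bounded, this means that
$(\partial_z-s^{-1}\nabla_\vartheta)G$ is locally bounded, uniformly for large $s$.

Thus $G(s,\cdot)$ has bounded derivatives along a field of $d$-planes which tends, as
$s\to\infty$, to the horizontal field $\{d\vartheta=0\}$. Consider a trajectory with
interior endpoints which makes one transversal reflection in time $\sigma$, at a
point of nonzero Gauss curvature. Near its initial point $\Phi_\sigma$ is a
diffeomorphism, and $G(s,\cdot)=G(s-\sigma,\cdot)\circ\Phi_\sigma$. A variation
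through parallel rays remains parallel after reflection only if it does not move the
normal at the point of reflection. So the horizontal plane and its pullback by
$\Phi_\sigma$ meet only in the direction of the flow, and together they span the
tangent space, which has dimension $2d-1$. Hence the functions $G(s,\cdot)$ are
uniformly Lipschitz near the initial point for large $s$.

Each boundary component is compact and analytic, so its Gauss curvature is nonzero
almost everywhere. The initial points above therefore form an open set of full
measure. By the Arzel\`a--Ascoli theorem and dominated convergence, a subsequence of
$G(j,\cdot)$, $j\in\mathbb N$, converges in $L^2$. The flow acts unitarily, so there
are $s_j\to\infty$ with $G(s_j+s,\cdot)\to G(s,\cdot)$ in $L^2$, uniformly in $s$.
Divide \eqref{eq:third} by $|v|^2$ and pass to this limit. We obtain
$(e\cdot\partial_z-(e\cdot\vartheta)\partial_s)^3G=0$. At $s=0$ this gives
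\[
(e\cdot\partial_z)^3c(z,v)=0\qquad\text{whenever }e\perp v.
\]

Place the origin in the interior of $\Omega$, and let $c_N$ be the part of $c$ of
degree $N\ge5$ in $z$. It has degree at most two along $v^\perp$, so it vanishes to
order $N-2\ge3$ on the hypersurface $z\cdot v=0$. Since it is quadratic in $v$, it is
zero. Thus $c$ is a polynomial, and $G(s,z,\vartheta)=c(z+s\vartheta,\vartheta)$ for
all $s$ by analyticity. A bounded polynomial in $s$ is constant.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:surface} and \ref{thm:higher}]
Rescaling a metric changes neither its seamless symbols nor whether its boundary is
totally geodesic. So we may pass to the normalizations of $g$ and $\tilde g$. Suppose
that they differ. By Lemmas \ref{lem:range} and \ref{lem:strip}, we may truncate and
shift them so that they end at $t=0$, have the same range, and agree on no interval
$(-\delta,0]$. By analyticity in $t$,
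\[
\tilde a_t-a_t=t^nc+\bigo(t^{n+1})
\]
for some $n\ge0$ and some analytic $c\ne0$. Proposition \ref{prop:seamless} shows that
$c$ is seamless. If $d=2$, it also shows that $q=0$ on a boundary circle which is not
geodesic. By Lemma \ref{lem:surface}, \ref{lem:generic}, or \ref{lem:flat}, we have
$c=\lambda a_0$ for a constant $\lambda$. Both evolutions have volume one. If $n=0$
this forces $\lambda=0$. If $n\geq1$, the volumes differ by
$-\frac d2\lambda t^n+\bigo(t^{n+1})$, and again $\lambda=0$. This is a contradiction.

For the last assertion of Theorem \ref{thm:higher}, fix two boundary points $p_1,p_2$
and charts around them. Consider the evolutions for which, at every time of every
closed piece, $Q_d\ne0$ at $p_1$ or at $p_2$. This set is open. To see that it is dense,
note that $Q_d$ is a nonzero analytic function of a finite jet of the metric, and that
analytic tensors realize arbitrary finite jets at two points. On each piece, add a small
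time-independent tensor so that $Q_d$ at $p_1$ is not identically zero in $t$. It then
vanishes at finitely many times. Add a second small tensor, whose jet at $p_1$ vanishes to
high order, so that $Q_d\ne0$ at $p_2$ at these times.
\end{proof}

\section{Products of heat kernels}\label{sec:products}

We turn to Theorem \ref{thm:snap}. For metrics $g,\tilde g$ write $A=-\Delta_g$ and
$B=-\Delta_{\tilde g}$, with Neumann conditions if there is a boundary.

\begin{lem}\label{lem:comm}
Suppose that two sequences of snapshots have propagators with the same range, and that
their last metrics are $g$ and $\tilde g$. Then $e^{\delta A}Be^{-A}$ is defined and bounded
on $L^2(\M)$ for some $\delta>0$.
\end{lem}

\begin{proof}
Let $U$ be the first propagator, and take norms and adjoints in $L^2(dV_g)$. Let $s>0$ be at
most the length of its last interval. For $\|f\|=1$ put $w=e^{-sA}f$. Along a static heat flow
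the Rayleigh quotient is nonincreasing and equals the logarithmic decay rate of the norm. So
the Rayleigh quotient $\mathcal R$ of $w$ is at most $s^{-1}\log(1/\|w\|)$. The function $U^*f$
is obtained from $w$ by finitely many static heat flows and multiplications by smooth positive
densities. Throughout these steps the Rayleigh quotients stay below $C(\mathcal R+1)$. Hence
$\|U^*f\|\ge e^{-C'(\mathcal R+1)}\|w\|$. It follows that, for some $\gamma\in(0,1)$ and all $f$,
\[
\|e^{-sA}f\|\le C\|f\|^{1-\gamma}\|U^*f\|^\gamma.
\]

By the closed graph theorem, $U=e^{-s_0B}W$ with $s_0>0$ and $W$ bounded. Let $\psi_j$ be
orthonormal eigenfunctions of $B$ with eigenvalues $\lambda_j$, and put
$f_j=\psi_j\,dV_{\tilde g}/dV_g$. Then $\|U^*f_j\|\le Ce^{-s_0\lambda_j}$, and so
$\|e^{-sA}f_j\|\le Ce^{-\gamma s_0\lambda_j}$. By duality, every element of $\Ran e^{-sA}$ has
coefficients $\bigo(e^{-\gamma s_0\lambda_j})$ in the basis $\psi_j$. By Weyl's law, for every
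$s>0$ there is thus $s'>0$ with $\Ran e^{-sA}\subset\Ran e^{-s'B}$. The same holds with $A$ and $B$
exchanged. Therefore
\[
B\Ran e^{-A}\subset B\Ran e^{-s'B}\subset\Ran e^{-s'B/2}\subset\Ran e^{-\delta A}
\]
for suitable $s',\delta>0$. The closed graph theorem gives boundedness.
\end{proof}

A jump in a high derivative of the metric reflects a small part of each wave, and this is
enough to constrain $B$. In the rest of this section $\{\cdot,\cdot\}$ is the full Poisson
bracket on $T^*\M$, and $\mathcal D=\bigcap_k\operatorname{Dom}(A^k)$.

\begin{lem}\label{lem:mirror}
Let $g$ be a $C^3$ metric which, in coordinates $(x,y)$ centered at an interior point $p$, has
the form
\[
g=dx^2+(1+\eps x_+^N)^2\,\mathsf h(x,y,dy),
\]
where $\mathsf h$ is smooth, $x_+=\max(x,0)$, $\eps\neq0$, and $N\ge4$. Let $B$ be a second order
differential operator with continuous coefficients and principal symbol $b$. Suppose that
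$B\phi$ agrees near $p$ with an element of $\mathcal D$, for every eigenfunction $\phi$ of $A$.
Then, near $p$, the coefficients of $B$ are smooth up to $x=0$ from each side, and $b$ and
$\{a,b\}$, computed from $x\le0$, are even in $\xi$ at $p$.
\end{lem}

\begin{proof}
We use elliptic regularity for transmission problems \cite[Chapter 4]{McL}: near $p$, elements of
$\mathcal D$ are smooth up to $x=0$ from each side, and their one-sided derivatives are controlled
by the graph norms of the powers of $A$. For $f\in\mathcal D$, each $A^kf$ is $C^1$ across $x=0$.
These conditions determine recursively all normal derivatives on the right from those on the left.
Conversely, a piecewise smooth function supported near $p$ which satisfies them belongs to
$\mathcal D$. So, by Borel's lemma, the left Taylor series $f_-$ at $p$ of an element of $\mathcal D$
is arbitrary. Finite sums of eigenfunctions are dense in $\mathcal D$, so they realize every finite
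left jet. Choose such sums $f_i$ whose $2$-jets form a basis at each point near $p$. Solving for the
coefficients of $B$ in terms of the $Bf_i$ proves the first assertion.

We now work with formal series at $p$, graded by degree, and assume that $\mathsf h$ is Euclidean at
$p$. The subscripts $\pm$ refer to the two sides. Define
\[
\Gamma_\pm f=\sum_{k\ge0}\sum_{i=0}^1x^{2k+i}\,\big(\partial_x^i\Delta_\pm^kf\big)\big|_{x=0}.
\]
These maps do not lower the degree, and their degree preserving part is triangular and invertible.
The difference $\Delta_+-\Delta_-$ has degree at least $N-2$, and its part of degree $N-2$ is
\[
P=\eps\big((d-1)Nx^{N-1}\partial_x-2x^N\Delta_y\big).
\]
So $\Theta=\Gamma_+^{-1}\Gamma_-$ has the form $1+\Theta_N+\Theta_{N+1}+\cdots$, where $\Theta_j$ raises
the degree by $j$. By construction $\Delta_+\Theta=\Theta\Delta_-$ and $\Theta f-f=\bigo(x^2)$. Moreover
$f_+=\Theta f_-$ for $f\in\mathcal D$.

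Let $u=e^{\xi x+\eta\cdot y}$ with $\xi\ne0$, and $w=\Theta_Nu$. The part of
$\Delta_+\Theta=\Theta\Delta_-$ of degree $N-2$ gives
$(\partial_x^2+\Delta_y-\xi^2-|\eta|^2)w=-Pu$, and $w$ has zero Cauchy data on $x=0$. Variation of
constants yields
\begin{equation}\label{eq:refl}
w=\pi(x)\,u+\rho\,e^{-\xi x+\eta\cdot y},\qquad
\rho=\frac{2\eps N!\,\big((d-1)\xi^2+|\eta|^2\big)}{(-2\xi)^{N+2}}\ne0,
\end{equation}
where $\pi$ is a polynomial.

Suppose that $C_\pm$ are formal differential operators of order at most $k$ with
$C_+\Theta=\Theta C_-$. Let $c(\partial)$ be the part of $C_-$ of order $k$, frozen at $p$. Since
$C_+-C_-=[\Theta,C_-]\Theta^{-1}$, the part of $C_+-C_-$ of degree $N-k$ is $[\Theta_N,c(\partial)]$. This
commutator is thus a differential operator with polynomial coefficients, and it maps $u$ to a polynomial
multiple of $u$. By \eqref{eq:refl},
\[
\rho\,\big(c(\xi,\eta)-c(-\xi,\eta)\big)=0.
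\]
The hypothesis and the density of jets give $B_+\Theta=\Theta B_-$. So we may take $C=B$ and
$C=[\Delta,B]$, whose principal symbols are $b$ and $\{a,b\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:snap}]
Let $\mathcal F_n$ be the set of smooth metrics $g$ for which there is a smooth metric $\tilde g$ with
\[
\|\tilde g\|_{C^3}+\|\tilde g^{-1}\|_{C^3}\le n,\qquad
\inf_{\lambda\in\R}\|\tilde g-\lambda g\|_{C^0}\ge\frac1n,\qquad
\|e^{A/n}Be^{-A}\|\le n.
\]
Tensor norms refer to a fixed background metric. Let $\mathcal G$ be the complement of
$\bigcup_n\mathcal F_n$. By Lemma \ref{lem:comm}, if two sequences of snapshots have the same range and the
last metric of one lies in $\mathcal G$, then their last metrics are proportional. A change of clock extends
this to constant multiples of metrics in $\mathcal G$. Proportional metrics of volume one are equal, so the
conclusion of Lemma \ref{lem:strip} cannot occur. Together with Lemma \ref{lem:range}, this proves the
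uniqueness statement. It remains to show that each $\mathcal F_n$ is nowhere dense.

Suppose instead that the closure of $\mathcal F_n$ contains all smooth metrics in a $C^{N-1}$ ball about
$g_0$, where $N\ge4$. Choose finitely many distinct interior points $p_i$ and unit vectors $\nu_i$ at them.
Near $p_i$ take normal coordinates for a hypersurface with normal $\nu_i$, and multiply the tangential part of
$g_0$ by $(1+\eps\chi_ix_+^N)^2$. Here the cutoffs $\chi_i$ have disjoint supports and equal one near $p_i$. For
small $\eps>0$ the resulting metric $g_*$ is a $C^{N-1}$ limit of metrics $g_j\in\mathcal F_n$. Along a
subsequence, the associated $\tilde g_j$ converge in $C^2$ to a metric $\tilde g_*$.

Let $\phi$ be an eigenfunction of $A_*$. We have $B_je^{-A_j}\phi=e^{-A_j/n}v_j$ with $v_j$ bounded in $L^2$.
Since the metrics converge uniformly, the resolvents of $A_j$, and hence the operators $e^{-sA_j}$, converge in
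norm. Taking a weak limit $v$ of the $v_j$ gives $B_*e^{-A_*}\phi=e^{-A_*/n}v$ in the interior of $\M$. So Lemma
\ref{lem:mirror} applies. It shows that $b_*$ and $\{a_*,b_*\}$ are invariant at $p_i$ under the reflection in
$\nu_i^\perp$.

Now let the vectors $\nu_i$ become dense in the unit sphere bundle, and let $\eps\to0$ fast enough that
$g_*\to g_0$ in $C^{N-1}$. The metrics $\tilde g_*$ and their inverses are bounded in $C^{2,1}$, so a subsequence
converges in $C^2$ to a metric $\tilde g_0$. The limiting symbols $b$ and $\{a,b\}$ are invariant under every
reflection in every fiber. Hence $b=\mu a$ for a function $\mu$ on $\M$, and the cubic form
$\{a,b\}=a\{a,\mu\}$ vanishes. So $\mu$ is constant. This contradicts
$\inf_\lambda\|\tilde g_0-\lambda g_0\|_{C^0}\ge1/n$.
\end{proof}

\section{Examples}\label{sec:examples}

The experiment in \cite[Section 4]{MH} deforms a horizontal barbell into a disc, and the disc into a vertical
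barbell. The maps of the unit disc which it uses are
\[
(z_1,z_2)\mapsto\big(z_1,\,z_2(1-\sigma\cos\pi z_1)\big)
\quad\text{and}\quad
(z_1,z_2)\mapsto\big(z_1(1-\sigma\cos\pi z_2),\,z_2\big).
\]
In the first, $\sigma$ decreases linearly to $0$, and in the second it increases linearly from $0$. Restrict to
$\sigma\le\sigma_0<1$, so that the necks are not pinched to points. The induced metrics then form a piecewise
analytic evolution to which Theorem \ref{thm:surface} applies. In the experiment, the leading coordinates of the
embedding reveal that both barbells occurred. The theorem shows that the full continuous embedding determines which
came first, how thin each neck became, and every shape in between. Averaged diffusion operators and concatenated data
cannot do this, since they are unchanged when the measurement times are permuted.

Some hypothesis on the geometry is necessary. On the cylinder $[0,1]\times\R/\mathbb Z$, whose boundary is geodesic,
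consider the normalized evolution $g(t)=\alpha(t)^{-1}dx^2+\alpha(t)\,dy^2$. Its propagator is
\[
U_g=\exp\Big(\int_0^T\alpha\,dt\ \partial_x^2+\int_0^T\alpha^{-1}dt\ \partial_y^2\Big).
\]
So $D_g$ retains only two numbers from the function $\alpha$. The same formula on a torus, with $\alpha$ piecewise
constant, shows that Theorem \ref{thm:snap} does not extend to all metrics.

\section{Conclusion}\label{sec:conclusion}

We have shown that, in the settings of Theorems \ref{thm:surface}--\ref{thm:snap}, the continuous time coupled
diffusion map loses nothing except the speed of the clock. For these evolutions this proves the conjecture of Marshall
and Hirn in its strongest form, and identifies the information which the map encodes. In the piecewise analytic case,
information can be lost only if at some time the billiard flow admits a nontrivial seamless quadratic symbol.

Our theorems concern uniqueness from exact data. They give no stability estimate, and so they do not say how much of the
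history can be recovered from finitely many samples or embedding coordinates. We also leave open evolutions which are
only smooth in time, and continuously varying metrics on closed manifolds.

\appendix

\section{The range of the heat propagator}

We use standard parabolic regularity \cite[Chapters III and IV]{LSU}. On a smooth piece of an evolution, a weak solution
of $\partial_tu-\Delta_tu=F$ with the Neumann condition is smooth up to the boundary wherever $F$ is smooth, after the
initial time. Its $C^k$ norm on a backward space-time neighborhood is bounded by its $L^2$ norm and a $C^{k'}$ norm of $F$
on a larger one. The first lemma is the classical frequency function argument, cf.\ \cite{AN}.

\begin{lem}\label{lem:backward}
Each operator $U_g(t,s)$ is injective and has dense range in $L^2(\M)$.
\end{lem}

\begin{proof}
It suffices to treat one smooth piece. Let $u$ be a nonzero Neumann solution of $\partial_tu=\Delta_tu+\gamma u$, with
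$\gamma$ smooth. Put $H=\int u^2dV_t$ and $E=\int|\nabla u|^2dV_t$. After the initial time,
\[
H'=-2E+\bigo(H),\qquad E'=-2\|\Delta_tu\|^2+\bigo(E+H),\qquad E^2\le H\|\Delta_tu\|^2.
\]
So $(E/H)'\le C(E/H+1)$ while $H>0$. Then $(\log H)'$ stays bounded below, and $H$ never vanishes. Taking $\gamma=0$ gives
injectivity. After reversing time the adjoint equation has the same form, with $\gamma$ the logarithmic derivative of the
volume form. So the adjoint is injective as well.
\end{proof}

\begin{lem}\label{lem:jets}
Let $p\in\partial\M$, and let $\Lambda$ be a finite linear combination of derivatives evaluated at $p$. Then $\Lambda$
vanishes on $\Ran U_g$ if and only if it belongs to the space $\mathcal C_g$ of Section \ref{sec:billiards}.
\end{lem}

\begin{proof}
The Taylor series of a solution at $(p,T)$ is a formal Neumann solution, so $\mathcal C_g$ annihilates the range. Conversely,
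suppose that $\Lambda U_g=0$. The formal power series are the algebraic dual of the space of such functionals, so it suffices
to show that $\Lambda f=0$ for every admissible $f$.

For $s<T$, the functional $\Lambda U_g(T,s)$ is bounded on $L^2$ and vanishes on the dense subspace $\Ran U_g(s,0)$. Hence it
is zero. Let $u$ be the formal solution with final value $f$. By Borel's lemma, choose a smooth function $w$, supported near
$(p,T)$, with Taylor series $u$. Subtract from it a cutoff of $x\cdot(\nu_tw/\nu_tx)|_{x=0}$. This does not change its Taylor
series, and makes it satisfy the Neumann condition exactly. The function $F=\partial_tw-\Delta_tw$ vanishes to infinite order at
$(p,T)$, and
\[
w(T)=\int_0^TU_g(T,s)F(s)\,ds.
\]
We claim that $\Lambda$ annihilates this integral. Since $F$ is a $C^\infty$ limit of functions vanishing near $(p,T)$, we may
assume that it vanishes there. The integral over $s<T-\delta$ lies in $\Ran U_g(T,T-\delta)$, so $\Lambda$ annihilates it. The
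rest is the final value of a solution whose source vanishes in a fixed neighborhood of $(p,T)$, and which tends to zero in $L^2$
as $\delta\to0$. By local regularity, its derivatives at $(p,T)$ tend to zero. Thus $\Lambda f=\Lambda w(T)=0$.
\end{proof}

\end{document}
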